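# Bootstrapping Sums of Powered Scores in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sum of powered score tests in generalized linear models (GLMs) are often calibrated by the parametric bootstrap, which is distrusted when the number $p$ of tested variables is large. We ask for which sets of powers the bootstrap keeps its Type I error rate however large $p$ is. The answer depends on parity. An adaptive test built from the power one and any even powers is asymptotically valid with no restriction on $p$ or on the correlations among the tested variables, even where the bootstrap distribution is inconsistent. The supremum statistic may be added when $\log p=n^{o(1)}$. In contrast, including any odd power of three or more allows the Type I error rate to tend to one. The positive result permits $o(\sqrt n)$ nuisance parameters and excludes one degenerate case, binary outcomes with success probabilities near one half. We show that neither restriction can be dropped.

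**Keywords:** Adaptive Test, Parametric Bootstrap, Ehrhard's Inequality

## 1. Introduction

A common way to test many regression coefficients at once is to fit the null model and combine the resulting scores. Pan et al. (2014) summed the $\gamma$th powers of the scores and took the smallest p-value over a set $\Gamma$ of powers. Wu et al. (2020) extended this approach to GLMs with many nuisance parameters. Their adaptive interaction sum of powered score (aiSPU) test uses $\Gamma=\{1,\ldots,6,\infty\}$ by default.

Wu et al. (2020) offer two calibrations. One rests on a limit theorem for weakly correlated scores. The other is the parametric bootstrap, for which they give no theorem, and which they expect to be problematic for large $p$ (their Remark 7). There is reason for concern. The null mean of a sum of powers depends on the nuisance parameter, and when $p$ is of order $n$ or larger, an estimation error of order $n^{-1/2}$ can move this mean by a standard deviation. The bootstrap is then inconsistent even if only an intercept is fitted.

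An inconsistent bootstrap may still give a valid test. We therefore ask: **for which sets $\Gamma$ does the bootstrap aiSPU test keep its level in every dimension?**

Under the conditions in Appendix A, it does so if and only if $\Gamma$ contains no odd power $\gamma\ge3$. The reason is geometric. With even powers, the bootstrap adds an independent Gaussian vector to the null distribution of the statistics, and the acceptance region is asymptotically convex in the underlying Gaussian variables. The true acceptance probability is then the measure of a central section of a convex set of measure $1-\alpha$, and such a section has measure at least $1-\alpha$. Odd powers can cancel one another, so their sums can represent arbitrary forms in the residuals.

Section 2 reviews earlier work and states the results, and Section 3 discusses their limits. Assumptions and proofs are in the Appendices.

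## 2. Methods

### 2.1. Notation and model

The responses $Y_1,\ldots,Y_n$ are independent, with densities $\exp\{y\theta_i-b(\theta_i)\}$ relative to a fixed nondegenerate measure, where
$$\theta=\mathbb X\beta+\mathbb Z\vartheta .$$
This includes logistic and Poisson regression. The $n\times p$ matrix $\mathbb X$ and the $n\times q$ matrix $\mathbb Z$ are nonrandom, and $\mathbb Z$ has rank $q$. All of these may depend on $n$. We work under $H_0:\beta=0$ throughout.

Let $\hat\vartheta$ be the null maximum likelihood estimator (MLE), let $r=Y-b'(\mathbb Z\hat\vartheta)$, and let $U_j=n^{-1}\sum_iX_{ij}r_i$. The fit may be defined arbitrarily when the MLE does not exist. The iSPU statistics are
$$L(\gamma)=\sum_{j=1}^pU_j^\gamma,\qquad L(\infty)=\max_j nU_j^2/\sigma_{jj},$$
with nonrandom scales $\sigma_{jj}$.

The bootstrap draws $Y^*$ from the fitted null model, refits, and computes $L^*(\gamma)$. Write $\Pr^*$ for probability given the data, and put $\bar F^*_\gamma(t)=\Pr^*\{|L^*(\gamma)|\ge t\}$. Define
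$$T=\min_{\gamma\in\Gamma}\bar F^*_\gamma(|L(\gamma)|),\qquad T^*=\min_{\gamma\in\Gamma}\bar F^*_\gamma(|L^*(\gamma)|),\qquad P_{\rm aiSPU}=\Pr{}^*(T^*\le T).$$
This is the procedure in Appendix B of Wu et al. (2020) with infinitely many resamples.

Let $w_i=b''(\theta_i)$ and $W=\operatorname{diag}(w_i)$, and set
$$e_i=\{Y_i-b'(\theta_i)\}/\sqrt{w_i},\qquad \kappa_i=Ee_i^3,\qquad \nu_i=\operatorname{var}(e_i^2).$$
Let $H$ be the orthogonal projection onto the columns of $W^{1/2}\mathbb Z$, and let $h=\max_iH_{ii}$. The adjusted columns, their kernel matrix and its Frobenius norm are
$$x_j=n^{-1/2}(I-H)W^{1/2}\mathbb X_{\cdot j},\qquad K=\sum_jx_jx_j',\qquad \omega=\|K\|_F .$$
For even $\gamma$, with $(-1)!!=1$, define $d_\gamma,a_\gamma\in\mathbb R^n$ by
$$d_{\gamma i}=\binom\gamma2(\gamma-3)!!\sum_j\|x_j\|^{\gamma-2}x_{ji}^2,\qquad a_{\gamma i}=\kappa_id_{\gamma i}.$$

### 2.2. Related existing results

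The closest earlier work is Robins et al. (2000). For an asymptotically normal statistic and a nuisance parameter of fixed dimension, they showed that the plug-in p-value is conservative when the mean of the statistic depends on that parameter. The additional Gaussian noise in our proof is the mechanism they identified. Their conclusion relies on normality, which sums of powers of arbitrarily correlated scores need not have. Theorem 2(ii) shows that without normality the same noise can inflate the Type I error rate.

Existing high-dimensional results establish validity through a consistent approximation of the null distribution. The limit theorem of Wu et al. (2020) assumes bounded eigenvalues, conditional mean zero for most tested variables given the nuisance covariates, and $pq^4=o(n^2)$, where $q$ counts the active nuisance covariates. Guo and Chen (2016) treat a modified quadratic statistic with $q=o(n^{1/4})$. Chernozhukov et al. (2013) and Giessing and Fan (2020) prove bootstrap consistency for maxima and for other norms of sample means. Theorem 1 below also covers settings where consistency is false.

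El Karoui and Purdom (2018) and Zhao and Candès (2022) study bootstrap failures when the number of *fitted* coefficients is proportional to $n$. The failures in Theorem 2 need far fewer fitted coefficients.

### 2.3. Type I error rate in arbitrary dimension

**Theorem 1.** *Let $\Gamma$ be a fixed finite subset of $\{1,2,4,6,\ldots\}\cup\{\infty\}$, and let $0<\alpha<1/2$. Under assumptions C1–C4 in Appendix A:*

*(i) $\limsup_n\Pr(P_{\rm aiSPU}\le\alpha)\le\alpha$.*

*(ii) If $\|Ha_\gamma\|=o(\omega)$ for every even $\gamma\in\Gamma$, then $P_{\rm aiSPU}$ is asymptotically uniform on $[0,1]$.*

*(iii) If $\Gamma=\{\gamma\}$ with $\gamma$ even, the condition in (ii) is also necessary for $\Pr(P_{\rm aiSPU}\le\alpha)\to\alpha$.*

**Remark 1.** If $\infty\notin\Gamma$, then $p$ may be bounded or may grow arbitrarily fast. The tested columns may be perfectly correlated with one another. They may also be functions of $\mathbb Z$, as interaction terms are.

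**Remark 2.** If $\max_j\|x_j\|_\infty=O(n^{-1/2})$, part (ii) applies whenever $p=o(n)$; see Remark S1. In an intercept-only model with fixed nonzero skewness, $\|Ha_\gamma\|\asymp p/\sqrt n$. An even-power test is then asymptotically exact if and only if the effective dimension $p^2/\omega^2$ is $o(n)$. The direction of the error agrees with Table 3 of Wu et al. (2020). There $n=200$ and $p=1000$, and the bootstrap rejects 2.6%, 3.0% and 3.7% of the time for $\gamma=2,4,6$ at the 5% level.

**Remark 3.** Wu et al. (2020) fit the null model with the truncated Lasso penalty, in order to reproduce the MLE on the active covariates. Let $\mathbb Z$ consist of those covariates. Theorem 1 holds for any fit that equals this MLE with probability tending to one, in the sample and in the resamples, because its proof ignores events of vanishing probability.

### 2.4. Sharpness

All our counterexamples use logistic regression in which $\mathbb Z$ indicates $q$ strata of equal size, and every subject has the same success probability $\mu$. Thus $h=q/n$. The matrices $\mathbb X$ have bounded integer entries and polynomially many columns, and $n$ runs through a subsequence. Put $\mathcal E=\{1/2,\ 1/2\pm12^{-1/2}\}$.

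**Theorem 2.** *Let $0<\alpha<1/2$.*

*(i) If a finite set $\Gamma$ contains an odd $\gamma\ge3$, there are $\mu$ and designs satisfying C1–C4 for which $\Pr(P_{\rm aiSPU}\le\alpha)\to1$. If $\gamma\ge5$, as for the default set, any $\mu\notin\mathcal E$ will do.*

*(ii) For $\Gamma=\{3\}$ and any $\mu\notin\mathcal E$, there are designs with $q=1$ satisfying C1–C4 for which the limiting Type I error rate exceeds $\alpha$.*

*(iii) For $\Gamma=\{2\}$ and $\mu=1/2$, there are designs satisfying all assumptions except C3 for which the Type I error rate tends to one. Here $p<n$, and $q$ may diverge arbitrarily slowly.*

*(iv) For $\Gamma=\{2\}$ and any $\epsilon>0$, the Type I error rate can tend to one if the condition $nh^2\to0$ in C1 is weakened to $nh^2\le\epsilon$.*

## 3. Discussion

A large number of tested variables does not by itself make the parametric bootstrap anticonservative. Removing the powers 3 and 5 from the default set gives a test whose validity needs no model for the correlations among the tested variables.

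The results have four limitations. They assume known dispersion. Assumption C2 excludes very rare variants. They concern the level only, and a conservative test can lose power. Finally, the odd-power counterexamples use nearly collinear columns. They rule out a general guarantee for the default set, but do not show that it fails on typical data.

## Appendix A. Assumptions

The constant $B$ does not depend on $n$.

**C1.** All $\theta_i$ lie in a fixed compact subset of the interior of the natural parameter space, and $nh^2\to0$.

**C2.** For every $j$, $B^{-1}\le\|x_j\|\le B$ and $\|x_j\|_\infty\le\eta:=Bn^{-2/5}$.

**C3.** $\sum_iK_{ii}^2\le B\sum_i\nu_iK_{ii}^2+o(\omega^2)$.

**C4.** If $1\in\Gamma$, then $\sum_jx_j\ne0$, and $\bar x=\sum_jx_j/\|\sum_jx_j\|$ satisfies $\|\bar x\|_\infty\to0$. If $\infty\in\Gamma$, then $B^{-1}\le\sigma_{jj}\le B$, $\log p\le n^{o(1)}$ and $nh^2\log p\to0$.

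**Remark S1.** When the leverages $H_{ii}$ are comparable, C1 means $q=o(\sqrt n)$. Assumption C2 says that no column is almost explained by $\mathbb Z$ or is concentrated on a few subjects.

Assumption C3 is automatic for a family supported on at least three points, since $\nu_i$ is then bounded below. For binary outcomes, $\nu_i=(1-2EY_i)^2/w_i$, so C3 holds if the success probabilities stay away from $1/2$.

More can be said if $\max_j\|x_j\|_\infty=O(n^{-1/2})$, which gives $\sum_iK_{ii}^2=O(p^2/n)$. By Cauchy–Schwarz, C3 then holds whenever $\sum_i\nu_ix_{ji}^2$ is bounded below uniformly in $j$. This allows success probabilities on both sides of $1/2$. Also, $\omega^2\ge p/B^4$, so $p=o(n)$ gives $\sum_iK_{ii}^2=o(\omega^2)$. This implies both C3 and the condition in Theorem 1(ii).

## Appendix B. Preliminary lemmas

Constants $C$ may change from line to line. We use the following standard results. Gaussian measure always means standard Gaussian measure, and $\Phi$ is the standard normal distribution function.

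- **(T1)** For convex sets $A_0,A_1$ of positive Gaussian measure and $0<t<1$,
$$\Phi^{-1}\Pr\{tA_0+(1-t)A_1\}\ge t\,\Phi^{-1}\Pr(A_0)+(1-t)\,\Phi^{-1}\Pr(A_1)$$
(Ehrhard, 1983).
- **(T2)** A Gaussian polynomial $V$ of degree at most $k$ and variance one satisfies $\sup_t\Pr(|V-t|\le\epsilon)\le C_k\epsilon^{1/k}$ (Carbery and Wright, 2001).
- **(T3)** The maximum of $2p$ centered jointly Gaussian variables, with variances bounded below, has a distribution function with Lipschitz constant $C\sqrt{\log(2p)}$ (Nazarov's inequality; Chernozhukov et al., 2017).
- **(T4)** A multilinear polynomial $V$ of bounded degree in independent standardized variables with bounded fourth moments satisfies $\|V\|_{L^4}\le C\|V\|_{L^2}$. A Gaussian polynomial of degree $k$ satisfies $\|V\|_{L^s}\le s^{k/2}\|V\|_{L^2}$ for $s\ge2$ (O'Donnell, 2014, Chapters 9 and 11).
- **(T5)** For positive semidefinite $A$, the entrywise product satisfies $\|A\circ A_1\|_{\rm op}\le(\max_jA_{jj})\|A_1\|_{\rm op}$ (Schur's inequality).

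Put $R^{(t)}_{jl}=\sum_ix_{ji}^tx_{li}^t$ and $R=R^{(1)}$, so that $\|R\|_F=\omega$. Since $p/B^2\le\operatorname{tr}K\le\sqrt n\,\omega$,
$$\max_iK_{ii}\le p\eta^2\le Cn^{-3/10}\omega. \tag{1}$$
This inequality removes the need for a bound on $p$. We also have
$$\sum_{j,l}R^{(2)}_{jl}=\sum_iK_{ii}^2\le\omega^2,\qquad 0\le R^{(2)}_{jl}\le C\eta^2,\qquad |R^{(t)}_{jl}|\le C\eta^2R^{(2)}_{jl}\quad(t\ge3). \tag{2}$$

**Lemma 1.** *Under C1 the MLE exists with probability tending to one, and $\delta=\mathbb Z(\hat\vartheta-\vartheta)$ satisfies*
$$\|\delta\|_4^2+\|\delta-W^{-1/2}He\|=O_p(\sqrt n\,h).$$

*Proof.* Let $\delta_0=W^{-1/2}He$. Then $E\|\delta_0\|_4^4\le C\sum_iH_{ii}^2\le Cnh^2$. For $u$ in the column space of $\mathbb Z$, we have $\langle u,W\delta_0-W^{1/2}e\rangle=0$. Hence, when $\|u\|$ and $\|\delta_0\|_4$ are small,
$$\langle u,b'(\theta+\delta_0+u)-Y\rangle\ge C^{-1}\|u\|^2-C\|u\|\big(\|\delta_0\|_4^2+\|u\|^2\big).$$
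If $\delta_0\ne0$, this is positive on the sphere $\|u\|=C_1\|\delta_0\|_4^2$ for a large constant $C_1$. The negative log-likelihood is convex, so its minimizer lies inside that sphere. If $\delta_0=0$, then $\delta=0$. ∎

For even $\gamma$ and $k=2,4,\ldots,\gamma$, let
$$c_{jk}=\binom\gamma k(\gamma-k-1)!!\,\|x_j\|^{\gamma-k},\qquad f_k=\sum_jc_{jk}x_j^{\otimes k},\qquad \psi_\gamma=(\gamma-1)!!\sum_j\|x_j\|^\gamma,$$
$$Q_\gamma(e)=\sum_k\ \sum_{i_1,\ldots,i_k\ \text{distinct}}f_k(i_1,\ldots,i_k)\,e_{i_1}\cdots e_{i_k}.$$
Then $\|f_k\|\le C\omega$ and $\|f_2\|\asymp\omega$. The diagonal of $f_2$ is $d_\gamma$, and $d_{\gamma i}\asymp K_{ii}$.

**Lemma 2.** *Assume C2. Let $e_1,\ldots,e_n$ be any independent, standardized, uniformly subexponential variables. Let $v$ be nonrandom with $\|v\|_4\to0$, put $u_i=\sqrt{1+v_i}\,e_i$, and let $\rho$ be any random vector with $\|\rho\|=o_p(1)$. For even $\gamma$,*
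$$\sum_j\langle x_j,u+\rho\rangle^\gamma=\psi_\gamma+\langle d_\gamma,v\rangle+Q_\gamma(e)+\sum_id_{\gamma i}(e_i^2-1)+o_p(\omega).$$

*Proof.* Put $\xi_j=\langle x_j,u\rangle$. The covariance matrix $\tilde R$ of these variables satisfies $\|\tilde R\|_F\le C\omega$. Their joint cumulants of order $k\ge3$ are $O(\eta^{k-2})$. Hence moments of odd total degree are $O(\eta)$, and moments of even total degree differ from their Gaussian values by $O(\eta^2)$.

*Removing $\rho$.* Its contribution is $\sum_{k\ge1}\binom\gamma k\langle T_k,\rho^{\otimes k}\rangle$, where $T_k=\sum_j\xi_j^{\gamma-k}x_j^{\otimes k}$. We have
$$E\|T_k\|^2=\sum_{j,l}R_{jl}^k\,E\big[(\xi_j\xi_l)^{\gamma-k}\big].$$
For $k\ge2$ this is $O(\omega^2)$. For $k=1$, the exponent $\gamma-1$ is odd, so every Gaussian pairing joins a copy of $\xi_j$ to a copy of $\xi_l$. The expectation is therefore $O(|\tilde R_{jl}|+\eta^2)$, and the sum is at most $C\omega^2+Cp\eta^2\omega=O(\omega^2)$ by (1). Thus $\rho$ contributes $o_p(\omega)$.

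*Expansion.* Define the Appell polynomials $A_{it}$ by $e^{su_i}/Ee^{su_i}=\sum_tA_{it}s^t/t!$. They are centered for $t\ge1$, with $A_{i1}=u_i$ and $A_{i2}=(1+v_i)(e_i^2-1)$. Comparing coefficients in $e^{s\xi_j}$ gives
$$\xi_j^\gamma=\sum_{|t|\le\gamma}\frac{\gamma!\,E\xi_j^{\gamma-|t|}}{(\gamma-|t|)!}\prod_i\frac{x_{ji}^{t_i}A_{it_i}}{t_i!},$$
where $t$ runs over multi-indices.

Sum over $j$, and group the nonconstant terms by their list $(t_1,\ldots,t_k)$ of nonzero exponents. Terms involving different sets of subjects are orthogonal. The second moment of a group is therefore at most
$$C\sum_{j,l}m_jm_l\,R^{(t_1)}_{jl}\cdots R^{(t_k)}_{jl},\qquad m_j=E\xi_j^{\gamma-|t|}. \tag{3}$$
The same bound holds with any other coefficients in place of $m_j$. There are four cases.

- For the list $(1)$, $m_j=O(\eta)$, so (3) is $O(p\eta^2\omega)=o(\omega^2)$.
- For the list $(2,1)$, again $m_j=O(\eta)$, so (3) is $O(\eta^2\omega^2)$ by (2).
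- For the list $(2)$, and for lists of two or more ones, the sum over $j,l$ of the absolute product of the $R$'s is $O(\omega^2)$. Replacing $m_j$ by the corresponding moment of $N(0,\|x_j\|^2)$ changes it by $o(1)$ uniformly, and so costs $o_p(\omega)$. So does removing the factors $\sqrt{1+v_i}$. These groups give $Q_\gamma(e)+\sum_id_{\gamma i}(e_i^2-1)$.
- For every other list, (2) bounds the product of the $R$'s by $C\eta^2(R^{(2)}_{jl}+R_{jl}^2)$. Thus (3) is $O(\eta^2\omega^2)$.

*The constant term.* It equals
$$(\gamma-1)!!\sum_j\Big(\|x_j\|^2+\sum_ix_{ji}^2v_i\Big)^{\gamma/2}+O(p\eta^2).$$
Taylor's theorem gives $\psi_\gamma+\langle d_\gamma,v\rangle$, with a further error at most $C\sum_iK_{ii}v_i^2\le C\omega\|v\|_4^2=o(\omega)$. ∎

The next lemma is known; see Dadush et al. (2019). We include its short proof.

**Lemma 3.** *If a closed convex set $A\subset\mathbb R^k\times\mathbb R^l$ has Gaussian measure greater than $1/2$, then its section $A_0=\{y:(y,0)\in A\}$ has Gaussian measure at least that of $A$.*

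*Proof.* Let $A_z$ be the section at $z$. By (T1), $f(z)=\Phi^{-1}\Pr(A_z)$ is concave on the convex set where $\Pr(A_z)>0$. That set has measure greater than $1/2$, so zero is an interior point. There is nothing to prove if $f(0)=\infty$. Otherwise $f(z)\le f(0)+\langle t,z\rangle$ for some $t$, and integration gives
$$1/2<\Pr(A)\le\Phi\big(f(0)/\sqrt{1+\|t\|^2}\big).$$
Hence $f(0)>0$ and $\Pr(A)\le\Phi(f(0))$. ∎

## Appendix C. Proof of Theorem 1

It suffices to argue along subsequences. We may thus assume that $\|\delta\|_4\to0$ almost surely, and that $\|\delta\|_4^2\sqrt{\log(2p)}\to0$ almost surely if $\infty\in\Gamma$. Statements about resamples are conditional on the data. Lemma 1 applies to resamples as well, because the fitted weights and leverages are comparable to the true ones.

**Step 1: expanding the statistics.** Since $\mathbb Z'r=0$, we have $\sqrt nU_j=\langle x_j,W^{-1/2}r\rangle$. Also, $x_j$ is orthogonal to the columns of $W^{1/2}\mathbb Z$. Taylor expansion therefore gives
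$$\sqrt nU_j=\langle x_j,e+\rho\rangle,\qquad \sqrt nU_j^*=\langle x_j,u^*+\rho^*\rangle,$$
with $\|\rho\|\le C\|\delta\|_4^2$ and $\|\rho^*\|\le C(\|\delta\|_4^2+\|\delta^*\|_4^2)$. Here $\delta^*=\mathbb Z(\hat\vartheta^*-\hat\vartheta)$ and $u_i^*=\sqrt{1+v_i}\,e_i^*$, where $e_i^*$ is the standardized $Y_i^*$ and
$$v_i=b''(\theta_i+\delta_i)/w_i-1.$$
By Lemma 1, $v$ is within $o_p(1)$ of $(\kappa_i(He)_i)_i$ in Euclidean norm. Thus $\langle d_\gamma,v\rangle=\langle a_\gamma,He\rangle+o_p(\omega)$.

Write $e_i^2-1=\kappa_ie_i+\zeta_i$. Then $\zeta_i$ is centered, is uncorrelated with $e_i$, and has variance $\tau_i^2=\nu_i-\kappa_i^2$. Define $\zeta_i^*$ in the same way from the fitted moments, which converge uniformly to the true ones.

For even $\gamma$, put
$$\hat V_\gamma=\{n^{\gamma/2}L(\gamma)-\psi_\gamma-\langle d_\gamma,v\rangle\}/\omega,$$
and define $\hat V^*_\gamma$ from $L^*(\gamma)$ with the same centering. Lemma 2, applied to the sample and to the resample, yields
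$$\begin{aligned}\omega\hat V_\gamma&=Q_\gamma(e)+\langle d_\gamma,\zeta\rangle+\langle a_\gamma,(I-H)e\rangle+o_p(\omega),\\ \omega\hat V_\gamma^*&=Q_\gamma(e^*)+\langle d_\gamma,\zeta^*\rangle+\langle a_\gamma,e^*\rangle+o_p(\omega).\end{aligned} \tag{4}$$

For $\gamma=1$, put $\hat V_1=\sqrt n|L(1)|/\|\sum_jx_j\|$. Then $\hat V_1=|\langle\bar x,e\rangle|+o_p(1)$, and likewise for the resample.

For $\gamma=\infty$, let $M(y)=\max_j|\langle x_j,y\rangle|/\sqrt{\sigma_{jj}}$. Let $G_n$ be the distribution function of $M(g)$, where $g\sim N(0,I_n)$. By (T3) and C4,
$$\hat V_\infty:=G_n\big(\sqrt{L(\infty)}\big)=G_n(M(e))+o_p(1).$$
The same holds for the resample with $e^*$. Indeed, $\|x_j\circ v\|\le\|x_j\|_4\|v\|_4\le Cn^{-1/5}$, so Bernstein's inequality gives $M(u^*-e^*)=O_p(n^{-1/5}\ell)$, where $\ell=\log(pn)$.

Given the data, each of these transformations is strictly increasing in $|L(\gamma)|$ and is the same for the sample and the resample. Hence they do not change the p-values.

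**Step 2: Gaussian replacement.** We replace $(e_i,\zeta_i)$ by $(g_i,\tau_ig_i')$, where $g'$ is an independent copy of $g$. This is Lindeberg's method, as in Mossel et al. (2010), with the maximum smoothed as in Chernozhukov et al. (2013).

If $\infty\in\Gamma$, approximate $M$ by the log-sum-exp of its $2p$ linear forms with parameter $\ell^2$, and mollify $G_n$ at scale $1/\ell$. Their composition $\tilde M$ is uniformly within $C\ell^{-1/2}$ of $G_n\circ M$. Its derivatives of order $k\le3$ in any one coordinate are at most $(\eta\ell^C)^k$. Moreover, $\nabla\tilde M=\sum_j\pi_jx_j$ with $\sum_j|\pi_j|\le C\sqrt\ell$.

The other components, taking $\langle\bar x,e\rangle$ before its absolute value, are affine in each pair $(e_i,\zeta_i)$. Let $\iota_i$ be the sum of the second moments of their coefficients on that pair. The tensor $f_k$ contributes at most
$$C\omega^{-2}\sum_{j,l}(c_{jk}x_{ji})(c_{lk}x_{li})R_{jl}^{k-1}\le CK_{ii}/\omega$$
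by (T5). For the linear terms we use (1), C4 and $|(Ha_\gamma)_i|\le\sqrt h\,\|a_\gamma\|$. It follows that $\max_i\iota_i\to0$. Also $\sum_i\iota_i\le C$, since the degrees and variances are bounded.

Now expand the joint characteristic function to third order in one pair at a time. The first two moments match, so by (T4) the total error is at most
$$C\sum_i\iota_i^{3/2}+Cn\eta^3\ell^C=o(1).$$
The second term is present only if $\infty\in\Gamma$. The same argument applies to the resample, after which the fitted $\tau_i$ may be replaced by the true ones.

**Step 3: a convex representation.** The polynomial $Q_\gamma(g)$ need not be convex, because its diagonal terms are missing. We show that it is asymptotically a convex function plus independent Gaussian noise. Splitting a Gaussian polynomial by the size of its eigenvalues is a known device (De and Servedio, 2014); here the split must also preserve convexity.

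Let $I_k$ denote the multiple Wiener–Itô integral in $g$, so that $EI_k(f)^2=k!\|f\|^2$ for symmetric $f$ (Nourdin and Peccati, 2012, Chapter 2). The convex function $F_\gamma(g)=\sum_j\langle x_j,g\rangle^\gamma$ equals $\psi_\gamma+\sum_kI_k(f_k)$. Lemma 2 applied to $g$ gives
$$Q_\gamma(g)=\sum_kI_k(f_k)-I_2(\operatorname{diag}d_\gamma)+o_p(\omega).$$

Let $s(\lambda)$ be the sum of the eigenvalues of $K$ that exceed $\lambda$. Since $\int_0^\infty s(\lambda)\,d\lambda=\omega^2$, there is a $\lambda\in[n^{-1/5}\omega,\,n^{-1/10}\omega]$ with
$$\lambda s(\lambda)\le10\,\omega^2/\log n.$$
Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $\lambda$. Then $\operatorname{rank}\Pi\le n^{2/5}$ and $\Pi H=0$.

Write $x_j=y_j+z_j$ with $y_j=\Pi x_j$. The Gram matrices of the two parts satisfy $\operatorname{tr}R_y=s(\lambda)$ and $\|R_z\|_{\rm op}\le\lambda$. For $1\le t<k$, (T5) gives
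$$\Big\|\sum_jc_{jk}\,y_j^{\otimes t}\otimes z_j^{\otimes(k-t)}\Big\|^2\le\|R_z^{\circ(k-t)}\|_{\rm op}\sum_jc_{jk}^2\|y_j\|^{2t}\le C\lambda s(\lambda)=o(\omega^2).$$
The mixed terms are therefore negligible, and $Q_\gamma(g)/\omega=\Psi_\gamma+N_\gamma+o_p(1)$, where
$$\Psi_\gamma=\frac{E\{F_\gamma(g)\mid\Pi g\}-\psi_\gamma}{\omega},\qquad N_\gamma=\frac1\omega\Big\{\sum_kI_k\Big(\sum_jc_{jk}z_j^{\otimes k}\Big)-I_2(\operatorname{diag}d_\gamma)\Big\}.$$
The function $\Psi_\gamma$ is convex, being an average of convex functions.

We next replace $(N_\gamma)$ by an independent centered Gaussian vector $(N'_\gamma)$ with the same covariance, using the Malliavin–Stein method. Let $N=\sum_kI_k(\tilde f_k)$ be a fixed linear combination of the $N_\gamma$. Each $\tilde f_k$ has bounded norm. Viewed as a matrix by any split of its indices into two nonempty groups, it has operator norm at most $Cn^{-1/10}$, by (T5) and (1).

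Put $\Lambda=\sum_k\nabla I_k(\tilde f_k)/k$. Gaussian integration by parts gives $E(N\phi)=E\langle\Lambda,\nabla\phi\rangle$ for smooth $\phi$. By the product formula, $\langle\Lambda,\nabla N\rangle-\operatorname{var}N$ is a finite linear combination of integrals of contractions $\tilde f_k\otimes_t\tilde f_l$ with $1\le t<\max(k,l)$. Each has norm $O(n^{-1/10})$. Hence
$$\langle\Lambda,\nabla N\rangle-\operatorname{var}N\to0\quad\text{in }L^2.$$

Let $J$ be a fixed linear combination of the $\Psi_\gamma$, of $\tilde M$ if $\infty\in\Gamma$, and of finitely many linear forms in $g$ with bounded norms. Then $E|\langle\Lambda,\nabla J\rangle|\to0$, for the following reasons.

- For nonrandom $y$, $\|\langle\Lambda,y\rangle\|_{L^2}\le Cn^{-1/10}\|y\|$. This handles the linear forms.
- By (T4), $E\max_j|\langle\Lambda,x_j\rangle|\le\ell^Cn^{-1/10}$. This handles $\tilde M$.
- The gradient $\nabla\Psi_\gamma$ lies in the range of $\Pi$ and is bounded in $L^2$. Only the diagonal term of $N$ contributes to $\Pi\Lambda$, so $E\|\Pi\Lambda\|^2\le Cn^{2/5}n^{-3/5}$ by (1).

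Thus $\varphi(t)=E\exp(\mathrm iJ+\mathrm itN)$ satisfies $\varphi'(t)=-t\operatorname{var}(N)\varphi(t)+o(1)$ uniformly on $[0,1]$. It follows that $\varphi(1)=\varphi(0)e^{-\operatorname{var}(N)/2}+o(1)$, which justifies the replacement.

For even $\gamma$, define
$$V_{n\gamma}=\Psi_\gamma+N'_\gamma+\frac{\langle a_\gamma,(I-H)g\rangle+\langle d_\gamma\circ\tau,g'\rangle}{\omega},\qquad \Delta_{n\gamma}=\frac{\langle a_\gamma,Hg\rangle}{\omega}.$$
Put $V_{n1}=|\langle\bar x,g\rangle|$, $V_{n\infty}=G_n(M(g))$ and $\Delta_{n1}=\Delta_{n\infty}=0$. These vectors are tight, so along a subsequence $(V_n,\Delta_n)\Rightarrow(V,\Delta)$. We have shown that
$$\hat V\Rightarrow V,\qquad \hat V^*\Rightarrow V+\Delta\quad\text{conditionally on the data}. \tag{5}$$

The vector $V_n$ does not involve $Hg$, while $\Delta_n$ is linear in $Hg$. For any vector $c$, the coordinatewise inequality $V_n+\Delta_n\le c$ defines a closed convex set in the underlying standard Gaussian variables. Its section at $Hg=0$ is $\{V_n\le c\}$. Lemma 3 gives
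$$\Pr(V_n\le c)\ge\Pr(V_n+\Delta_n\le c)\quad\text{whenever the right side exceeds }1/2. \tag{6}$$

**Step 4: the p-values.** For even $\gamma$, the Gaussian version of the second line of (4) has variance at least
$$2(\|f_2\|^2-\|d_\gamma\|^2)+\sum_i\nu_id_{\gamma i}^2.$$
By C3 this is at least $\omega^2/C$. By (T2), $V_\gamma+\Delta_\gamma$ has a continuous survival function $\bar F_\gamma$. The same holds for $\gamma=1$ and $\gamma=\infty$, whose limits are half-normal and uniform.

The variable $\min_\gamma\bar F_\gamma(V_\gamma+\Delta_\gamma)$ is a minimum of finitely many uniform variables, so its distribution function $\mathcal A$ is continuous. By (5) and Pólya's theorem,
$$P_{\rm aiSPU}\Rightarrow\mathcal A\Big(\min_\gamma\bar F_\gamma(V_\gamma)\Big). \tag{7}$$

*(i)* Let $t_\alpha=\max\{t:\mathcal A(t)\le\alpha\}$ and $c_\gamma=\min\{y:\bar F_\gamma(y)\le t_\alpha\}$. Then $\Pr(V+\Delta<c)=1-\alpha$, and (7) gives
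$$\limsup_n\Pr(P_{\rm aiSPU}\le\alpha)\le1-\Pr(V<c).$$
For $c'<c$ close enough to $c$, (6) and the portmanteau theorem give $\Pr(V\le c')\ge\Pr(V+\Delta\le c')$. Letting $c'\uparrow c$ yields $\Pr(V<c)\ge1-\alpha$.

*(ii)* Here $\Delta=0$, so the limit in (7) is uniform.

*(iii)* If the condition fails, choose a subsequence on which $\Delta\sim N(0,\sigma^2)$ with $\sigma>0$. This variable is independent of $V$. By (T1) and passage to the limit, $f(y)=\Phi^{-1}\Pr(V\le y)$ is concave where $\Pr(V\le y)>0$. Since $\Pr(V+\Delta<c)>1/2$, the point $c$ is interior to that interval, and $V$ has no atom there.

If $f(c)=\infty$, the limiting rejection probability is zero. Otherwise $f$ has a supergradient $t$ at $c$, and $t>0$ because $f$ increases to infinity. Then
$$1-\alpha\le\Phi\big(f(c)/\sqrt{1+t^2\sigma^2}\big)<\Pr(V<c).$$
The rejection probability thus has upper limit strictly below $\alpha$ on this subsequence. ∎

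## Appendix D. Proof of Theorem 2

Take $n$ and $q$ to be powers of two, and let $m=n/q$ and $w=\mu(1-\mu)$. Let $\hat\mu_s$ be the sample mean in stratum $s$. For $k=2,3$,
$$S_{ks}:=\sum_{i\in s}r_i^k=m\phi_k(\hat\mu_s),\qquad \phi_2(t)=t(1-t),\qquad \phi_3(t)=t(1-t)(1-2t).$$
Put $S_k=\sum_sS_{ks}$. The numbers $\phi_2'(\mu)$, $\phi_3(\mu)$ and $\phi_3'(\mu)$ are nonzero for $\mu\notin\mathcal E$. Write $P_\gamma=\bar F^*_\gamma(|L(\gamma)|)$. A union bound gives $P_{\rm aiSPU}\le|\Gamma|P_\gamma$ for every $\gamma\in\Gamma$.

**Representing forms by odd powers.** Let $\gamma\ge3$ be odd. Let $F(r)$ be a form of degree $\gamma$ with integer coefficients of polynomial size. We construct a design satisfying C2 for which $L(\gamma)$ is a positive multiple of $F(r)$.

Let $\chi=(1,-1,1,-1,\ldots)'$, which sums to zero in each stratum. Polarization and a finite-difference identity give
$$2^\gamma\gamma!\,r_{i_1}\cdots r_{i_\gamma}=\sum_{\varepsilon\in\{\pm1\}^\gamma}\Big(\prod_l\varepsilon_l\Big)\Big(\sum_l\varepsilon_lr_{i_l}\Big)^\gamma,$$
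$$\langle y,r\rangle^\gamma=\sum_{t=1}^{\gamma+1}(-1)^{t+1}\binom{\gamma+1}t\langle y+t\chi,r\rangle^\gamma .$$
Since $\gamma$ is odd, signs can be absorbed into the columns, and integer weights can be realized by repeating columns. We obtain polynomially many columns $\pm(y+t\chi)$ with $\|y\|_1\le\gamma$ and $1\le t\le\gamma+1$. They satisfy C2 and sum to zero.

Append one column $2\chi$ and $2^\gamma$ columns $-\chi$. This leaves $L(\gamma)$ unchanged and makes $\bar x$ proportional to $\chi$. Assumptions C1–C4 now hold whenever $\mu\ne1/2$ and $q\le\log n$.

**Proof of (i).** First fix $q\ge2$.

For $\gamma=3$, take $\mu=1/2-12^{-1/2}$ and $F=S_3$. At this point $\phi_3>0$, $\phi_3'=0$ and $\phi_3''<0$. Put $\xi_s=\sqrt{m/w}\,(\hat\mu_s-\mu)$.

For $\gamma\ge5$ and $\mu\notin\mathcal E$, put $\xi_s=\sqrt{m/(2w)}\,(\hat\mu_{2s-1}-\hat\mu_{2s})$ for $s\le q/2$. Then
$$D:=\sum_{s\le q/2}(S_{2,2s-1}-S_{2,2s})(S_{3,2s-1}-S_{3,2s})=2mw\,\phi_2'(\mu)\phi_3'(\mu)\{\|\xi\|^2+o_p(1)\}.$$
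Take
$$F=S_2^{(\gamma-5)/2}\big(\pm S_2S_3\pm\lfloor n^{3/4}\rfloor D\big),$$
with signs that make the first term positive and the second negative. Note that $S_k=n\phi_k(\mu)\{1+O_p(n^{-1/2})\}$.

In both cases, after a deterministic positive rescaling,
$$F(r)=C_n-\|\xi\|^2+o_p(1),\qquad F(r^*)=C_n-\|\xi+\xi'\|^2+o_p(1).$$
Here $C_n\to\infty$, and $(\xi,\xi')$ converges to a pair of independent standard Gaussian vectors. With $\xi,\xi'$ now denoting the limits,
$$EP_\gamma\to\Pr(\|\xi+\xi'\|^2\le\|\xi\|^2).$$
By the law of large numbers, the right side tends to zero as $q\to\infty$. Letting $q$ diverge slowly enough gives $P_\gamma\to0$ in probability. Hence $P_{\rm aiSPU}\to0$ in probability.

**Proof of (ii).** Take $q=1$ and
$$F=\langle\chi,r\rangle^3-3a^2\langle\chi,r\rangle S_2+\epsilon nS_3,$$
with $a>0$ and $\epsilon$ rational, and $\epsilon\phi_3(\mu)>0$. Denominators can be cleared. Put $\xi=\langle\chi,r\rangle/\sqrt{nw}$ and $\xi_0=\sqrt{n/w}\,(\hat\mu_1-\mu)$. Then
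$$F(r)/(nw)^{3/2}=C_n+\xi^3-3a^2\xi+\sigma\xi_0+o_p(1),$$
where $C_n\to\infty$ and $\sigma=\epsilon\phi_3'(\mu)/w$. In the resample, $(\xi,\xi_0)$ is replaced by $(\xi',\xi_0+\xi_0')$, and the four variables are asymptotically independent standard normals. Thus $P_3\Rightarrow\bar F_\sigma(V)$, where $V=\xi^3-3a^2\xi$ and $\bar F_\sigma$ is the survival function of $V+\sigma\xi_0'$.

The cubic has local maximum value $2a^3$, and $V>2a^3$ exactly when $\xi>2a$. Choose $2a$ slightly above $\Phi^{-1}(1-\alpha)$. The $(1-\alpha)$th quantile $c$ of $V$ then lies just below $2a^3$. Near $c$, the density $f$ of $V$ is smooth with $f'>0$, because it has an inverse square root singularity at $2a^3$. For small $\sigma\ne0$,
$$\bar F_\sigma(c)=\alpha-\sigma^2f'(c)/2+o(\sigma^2)<\alpha .$$
The limiting rejection region therefore contains $\{V\ge c'\}$ for some $c'<c$, and has probability greater than $\alpha$.

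**Proof of (iii) and (iv).** Start from the Sylvester–Hadamard matrix of order $n$, and delete the $q$ columns that are constant on strata. The remaining columns sum to zero in each stratum and satisfy C2. For this design $L(2)=S_2/n$.

For a single stratum,
$$S_{2s}^*-S_{2s}=m(1-2\hat\mu_s)(\hat\mu_s^*-\hat\mu_s)-m(\hat\mu_s^*-\hat\mu_s)^2.$$
When $q=O(\sqrt n)$, it follows that
$$S_2-E^*S_2^*=\sum_s\phi_2(\hat\mu_s)=q\{w+o_p(1)\},$$
$$\operatorname{var}^*S_2^*\le\sum_s\{m(1-2\hat\mu_s)^2+C\}\le2n(1-2\mu)^2+O_p(q).$$
Chebyshev's inequality gives
$$P_2\le\{2+o_p(1)\}\frac{n(1-2\mu)^2}{q^2w^2}+O_p(1/q).$$

For $\mu=1/2$ this tends to zero for any divergent $q=o(\sqrt n)$, which proves (iii).

For (iv), take $q=c\sqrt n$, where $n$ is a power of four and $c$ is a power of two with $c^2\le\epsilon$. Then $nh^2=c^2$. Fix $\mu\ne1/2$ with $2(1-2\mu)^2<\alpha c^2w^2$. Assumptions C2–C4 hold, and $P_2\le\alpha$ with probability tending to one. ∎
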